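# Buffered Aloha with Window-Based and Probability-Based Backoff: Equal Mean Backoff Times, Different Stable Regions

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper asks how much of the stable region of a buffered Aloha network is fixed by the mean backoff time of each phase. The contention-window-based model and the retransmission-probability-based model with the same means are compared on the exact Markov chain, without decomposing the queues. For every $\varepsilon>0$ and every sufficiently large number of nodes $n$, we construct a nondecreasing window sequence for which the probability-based model has finite mean queueing delay at all aggregate input rates up to $1-\varepsilon$, while the throughput of the window-based model never exceeds $\varepsilon$. A second sequence reverses the roles. For general backoff distributions, matching any finite number of moments does not close the gap.

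These sequences depend on $n$ and $\varepsilon$ and are not geometric progressions. For *K*-Exponential Backoff itself, two smaller gaps are proved. With two nodes and $K=1$, both stability thresholds are found exactly, and the window-based one is lower. With $K=2$ and retransmission factor $q\sim g/n$, $0<g<1/30$, the two saturation throughputs stay apart as $n\to\infty$.

*Index Terms*—Slotted Aloha, contention window, retransmission probability, stability, queueing delay, capture, insensitivity

## I. INTRODUCTION

Backoff is usually implemented in one way and analyzed in another. In practical protocols, a head-of-line (HOL) packet that has suffered $i$ collisions waits for a time drawn uniformly from a window of size $W_i$. In most rigorous studies it is instead transmitted in each slot with a fixed probability [3-6]. The two descriptions are linked by choosing that probability to be $2/(W_i+1)$, which equates the mean waiting times.

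Dai and Lee [1] examined this substitution for buffered Aloha with *K*-Exponential Backoff, building on the stability analysis in [2]. They decomposed the network into independent queues that see a common probability of success. They concluded that equal mean sojourn times in each phase give equal stable regions, and that the probability-based model bounds the delay of the window-based one from above.

Several other results point the same way. The fixed-point equations for IEEE 802.11 involve the backoff times only through their means [7-8]. For collision-free CSMA, insensitivity of the saturation throughput to the backoff distribution is a theorem [9]. A recent study that rejects the decoupling approximation because of metastability still reports similar behavior of uniform and geometric backoff in simulations [10]. On the other hand, stability is known to depend on more than the means in certain multiclass queueing networks and polling systems [11-12]. To our knowledge, it has not been asked how far apart the exact stable regions of the two backoff models can be.

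It will be shown that they can be as far apart as the channel allows. With nondecreasing windows that take only three values, either model can be delay-stable up to input rate $1-\varepsilon$ while the other delivers at most $\varepsilon$ packets per slot. Neither model therefore bounds the other, even within a constant factor. The same separation occurs between a geometric backoff time and a bounded one that shares any prescribed finite number of its moments.

The construction relies on capture. Håstad, Leighton and Rogoff [5] used the fact that a node with a long queue drives its competitors into deep phases to prove that superlinear polynomial backoff is stable. Rules that transmit with probability one in their first phases are known to reach saturation throughputs well above $e^{-1}$ [13], and even close to one [14]. Our observation is that such a node loses the channel only when its competitors occupy a long run of consecutive slots. The exponential rate of this event is not determined by the mean backoff time. A suitable cutoff phase converts any difference in this rate into the difference between capture and congestion.

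The resulting parameters are far larger than practical ones, and the last window is at least exponential in $n$. We therefore also consider *K*-Exponential Backoff itself. With two nodes, $K=1$ and $q=1/2$, for instance, the stability threshold is $1/2$ in the probability-based model and $4/11$ in the window-based model. With $K=2$, a gap in saturation throughput survives in the large-network limit.

Section II sets up the model. Section III introduces three-level backoff and derives the separation results. Section IV treats *K*-Exponential Backoff, and Section V concludes. The longer proofs are in the appendices.

## II. NETWORK MODEL

### A. Backoff Rules

There are $n\ge2$ nodes with infinite buffers. At the beginning of each slot, each node independently receives a packet with probability $\lambda\in(0,1)$. The aggregate input rate is $\hat\lambda=n\lambda$. A node is *busy* if its buffer is nonempty. A transmission succeeds if it is the only one in its slot.

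A *backoff rule* is a list of laws $F_0,\dots,F_K$ on the positive integers, with $1\le K<\infty$. A HOL packet entering phase $i$ draws an independent sojourn time $Y\sim F_i$ and is transmitted in the $Y$-th slot of the sojourn. After a collision it starts a new sojourn, in phase $\min(i+1,K)$, in the next slot. After a success, the next packet starts phase 0 in the next slot. A packet arriving at an empty node starts phase 0 at once.

Let $U_W$ be the uniform law on $\{1,\dots,W\}$, and let $G_W$ be the geometric law with parameter $2/(W+1)$. Both have mean $(W+1)/2$. A window sequence $W_0,\dots,W_K$ defines

$$\text{the window-based model: } F_i=U_{W_i},\qquad \text{the probability-based model: } F_i=G_{W_i}. \tag{1}$$

*K*-Exponential Backoff is the case $W_i=2/q^i-1$ [1, Eq. (42)]. We only use values of $q$ for which these are integers, so the means match exactly.

Call a law *regular* if it is geometric with mean greater than one, or if its support is $\{1,\dots,w\}$ for some $w\ge2$. Throughout, $F_0=U_1$, $F_K$ is regular, and every other $F_i$ is regular or equal to $U_1$.

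The *age* of a sojourn is the number of slots already spent in it. The queue lengths, phases and ages at the slot boundaries form a Markov chain, where ages are omitted for geometric laws. Given the past, busy nodes transmit independently, each with its *hazard* $\Pr\{Y=e+1\mid Y>e\}$ at age $e$. For a regular law $F$, let $\eta(F)>0$ be the minimum of its hazards and of $\Pr\{Y>1\}$.

Let $u_d$ be the probability that a renewal process renews $d$ slots after a given renewal. For both $U_M$ and $G_M$,

$$u_d\le 3/M,\qquad d\ge1. \tag{2}$$

For $G_M$ this is immediate. For $U_M$ we have $u_d=M^{-1}(1+1/M)^{d-1}$ when $d\le M$, and each later value is the average of the preceding $M$ values.

### B. Delay Stability and Saturation Throughput

The empty state can be reached from every state: stop the arrivals, let the busy nodes collide until all are in phase $K$, let one transmit alone, and repeat. The chain started from the empty state is therefore irreducible and aperiodic. The network is *delay-stable* if this chain is positive recurrent with finite stationary mean queue length. By Little's law, the mean queueing delay is then finite.

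If all queues are inexhaustible, the phases and ages form the finite *saturated chain*. The state with all nodes in phase $K$ at age 0 can be reached from everywhere. The stationary law is thus unique and symmetric in the nodes. Its number of successes per slot is the *saturation throughput* $\Theta$.

**Lemma 1.** *If $\hat\lambda>\Theta$, then almost surely all queues grow linearly and the network throughput is $\Theta$. Hence the throughput is at most $\Theta$ at every input rate.*

Proof: In the saturated chain, arrivals minus successes at each node grow at rate $(\hat\lambda-\Theta)/n>0$. There are finitely many configurations of phases and ages. So there is a $B$ such that, if all queues are at least $B$, then with probability at least $1/2$ none ever empties.

From any state, all queues reach $B$ within $B$ slots with probability bounded below: let every node receive a packet and transmit in each slot. By Lévy's zero-one law, almost surely no queue is empty after some finite time. From then on the network follows the saturated chain. When $\hat\lambda\le\Theta$, the last assertion holds because output cannot exceed input. □

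**Lemma 2.** *Suppose there are $T$ and $\delta>0$ such that, when node 1 is inexhaustible, the expected number of successes in $T$ slots is at least $\hat\lambda T+\delta$ from every state. Then the network is delay-stable.*

Proof: Let $Q$ be the total queue length. If $Q>nT$, some node cannot empty within $T$ slots. By symmetry, the expected change of $Q^2$ over these slots is at most $-2\delta Q+(nT)^2$. Foster's criterion gives positive recurrence and $\mathrm E[Q]<\infty$. □

## III. STABLE REGIONS OF THREE-LEVEL BACKOFF

Let $F$ be regular, let $D$ be $U_M$ or $G_M$, and let $1\le j<K$. *Three-level backoff* is the rule

$$F_i=\begin{cases}U_1,&0\le i<j\quad\text{(low phases)},\\ F,&j\le i<K\quad\text{(middle phases)},\\ D,&i=K\quad\text{(top phase)}.\end{cases}\tag{3}$$

The low phases are the capture states of [14]. A node that succeeds keeps transmitting until it empties or suffers $j$ consecutive collisions. Meanwhile its $k=n-1$ competitors fail in every attempt and move toward the top phase. Performance depends on whether they get there before they occupy $j$ consecutive slots.

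### A. Covering Probability

Consider $k$ independent renewal processes with law $F$ and initial age vector $\mathbf e$. A slot is *covered* if at least one process renews in it. Let $c_t(\mathbf e)$ be the probability that slots $1,\dots,t$ are all covered. We use two kinds of bounds:

$$\max_{\mathbf e}c_t(\mathbf e)\le C\alpha^t\quad\text{for all }t\ge0, \tag{4}$$

$$c_t(\mathbf 0)\ge c\,\beta^t\quad\text{for all }t\ge0. \tag{5}$$

The constants $C\ge1$ and $c>0$ may depend on $F$ and $k$. For the geometric law with parameter $s$, both bounds hold with

$$\alpha=\beta=1-(1-s)^k. \tag{6}$$

A contention window with the same mean can fall on either side of (6). The following lemmas are proved in Appendix I.

**Lemma 3.** *Let $F$ have support $\{1,\dots,w\}$, $w\ge2$, and mean $1/s$. For all sufficiently large $k$, (5) holds with some $\beta>1-(1-s)^k$.*

**Lemma 4.** *Fix $a>0$, and let $w=\lceil 2k/a\rceil$ and $s=2/(w+1)$. For all sufficiently large $k$, the law $U_w$ satisfies (4) with some $\alpha<1-(1-s)^k$.*

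The two lemmas reflect different effects. With a fixed window and many nodes, uncovered slots occur in clusters, which lengthens the covered runs between them. With a window proportional to $k$, long covered runs are helped by bursts of attempts, and uniform counters are less bursty than geometric ones.

### B. Capture and Congestion

For $0<\gamma<1$, set the cutoff phase to

$$K=\lceil\gamma^{-j}\rceil. \tag{7}$$

**Theorem 1.** *Fix $n$ and $0<\varepsilon<1$, and suppose that $F$ satisfies (4) with $\alpha<\gamma$. For every sufficiently large $M$, and then every sufficiently large $j$, three-level backoff with cutoff (7) is delay-stable for all $0<\hat\lambda\le1-\varepsilon$.*

**Theorem 2.** *Fix $n$, and suppose that $F$ satisfies (5) with $\beta>\gamma$. For every fixed $M\ge\max(3,1/\eta(F))$, three-level backoff with cutoff (7) satisfies*

$$\limsup_{j\to\infty}\Theta\le\Pr\{\mathrm{Bin}(n,\eta(F))\le1\}. \tag{8}$$

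The proofs are in Appendices II and III. Both theorems hold for either choice of $D$.

### C. Comparison of the Window-Based and Probability-Based Models

We can now state the main result.

**Theorem 3.** *For every $0<\varepsilon<1$ and all sufficiently large $n$, there are two nondecreasing window sequences of the form $(1,\dots,1,w,\dots,w,M)$ with the following properties.*

*1) With the first, the probability-based model is delay-stable for all $0<\hat\lambda\le1-\varepsilon$, and the throughput of the window-based model is at most $\varepsilon$ at every input rate.*

*2) With the second, the window-based model is delay-stable for all $0<\hat\lambda\le1-\varepsilon$, and the throughput of the probability-based model is at most $\varepsilon$ at every input rate.*

Proof: 1) Fix any $w\ge2$. For large $n$, (6) and Lemma 3 give $\alpha<\beta\le1$ such that $G_w$ satisfies (4) and $U_w$ satisfies (5). Since $\eta(U_w)=1/w$, the right side of (8) for $U_w$ is below $\varepsilon$ when $n$ is large. Fix such an $n$ and a $\gamma\in(\alpha,\beta)$.

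Choose $M>w$, and then $j$, large enough for Theorem 1 with $(F,D)=(G_w,G_M)$ and for Theorem 2 with $(F,D)=(U_w,U_M)$. The first model is then delay-stable up to $1-\varepsilon$. The second has $\Theta\le\varepsilon$, and Lemma 1 applies.

2) Choose $a$ with $(1+a)e^{-a}<\varepsilon$, and let $w=\lceil2k/a\rceil$. For large $n$, Lemma 4 and (6) give $\alpha<\beta$ such that $U_w$ satisfies (4) and $G_w$ satisfies (5). For $w\ge3$ we have $\eta(G_w)=2/(w+1)$, so the right side of (8) for $G_w$ tends to $(1+a)e^{-a}$. Now argue as in 1) with the models exchanged. □

Under the decomposition of [1], the first moments of the sojourn times determine the stable region, and the first two determine the mean delay. In the exact network, no finite number of moments determines either.

**Theorem 4.** *For every integer $N\ge1$, every $0<\varepsilon<1$ and all sufficiently large $n$, there are two backoff rules whose sojourn times have the same first $N$ moments in every phase, such that one is delay-stable for all $0<\hat\lambda\le1-\varepsilon$ and the other has throughput at most $\varepsilon$ at every input rate.*

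Proof: Delete the mass of $G_3$ beyond $w$. Adjust the masses at $1,\dots,N+1$ to restore the moments of orders $0,\dots,N$. The adjustments solve a fixed invertible Vandermonde system whose right side tends to zero as $w\to\infty$. For large $w$, the result is therefore a law $F$ with support $\{1,\dots,w\}$ and the same first $N$ moments as $G_3$.

Repeat part 1) of the preceding proof with the middle laws $G_3$ and $F$, using $D=G_M$ in both rules. □

## IV. *K*-EXPONENTIAL BACKOFF

We return to the sequences $W_i=2/q^i-1$ of [1]. Subscripts *prob* and *win* distinguish the two models.

### A. Geometric Retransmission with Two Nodes

**Theorem 5.** *Let $n=2$, $K=1$ and $q=2/(W+1)$ for an integer $W\ge2$. Each model is delay-stable if $\hat\lambda<\Theta$ and has linearly growing queues if $\hat\lambda>\Theta$, where*

$$\Theta_{win}=\frac{4(1-q)}{8-5q}\;<\;\frac{2(1-q)}{3-2q}=\Theta_{prob}. \tag{9}$$

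Proof: After a collision the nodes draw independent sojourn times $Y_1,Y_2$. Let $Y^*=\max(Y_1,Y_2)$. In saturation, the next collision occurs $Y^*$ slots later, after $|Y_1-Y_2|$ successes. Thus

$$\Theta=\frac{\mathrm E|Y_1-Y_2|}{\mathrm E[Y^*]},\qquad \mathrm E[Y^*]=\frac1q+\frac12\mathrm E|Y_1-Y_2|.$$

Here $\mathrm E|Y_1-Y_2|$ equals $(W^2-1)/(3W)$ for $U_W$ and $2(1-q)/(q(2-q))$ for $G_W$. This gives (9), and Lemma 1 covers $\hat\lambda>\Theta$.

Now let $\hat\lambda<\Theta$. Let $Q_1,Q_1'$ be the queue lengths of node 1 after two successive collisions. If slot $Y^*$ is not a collision, both nodes have succeeded, and every busy node then transmits in every slot. The queue of node 1 cannot grow before the next collision, and it grows by at most one in that slot. The additional wait is dominated by a geometric variable with parameter $\lambda^2$.

If $Q_1>Y^*$, this extension occurs only when node 1 succeeds in slot $Y^*$, which offsets the possible increase. Hence

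$$Q_1'\le\max(Q_1+\xi,\;2Y^*+1),\qquad \xi=A-(Y_2-Y_1)^+,$$

where $A$ counts the arrivals at node 1 in the first $Y^*$ slots.

The pair $(\xi,Y^*)$ is independent of $Q_1$ and has exponential tails. Also $\mathrm E[\xi]=(\hat\lambda-\Theta)\mathrm E[Y^*]/2<0$. For small $\theta>0$ we have $\mathrm E[e^{\theta\xi}]<1$, so $\mathrm E[e^{\theta Q_1}]$ stays bounded over all collisions. The same holds for node 2.

The times between collisions have uniformly bounded second moments, so the time averages of the expected queue length are bounded. The chain is irreducible and has finitely many states with any given total queue length. It is therefore delay-stable. □

Between the thresholds in (9), the probability-based model has finite mean delay and the window-based model is unstable. The former is thus not a delay upper bound even for Geometric Retransmission. As $q\to0$, the thresholds tend to $1/2$ and $2/3$, the latter being the known saturation limit [13].

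### B. Large Networks with $K=2$

One might expect the counter distribution to become irrelevant when the population and all retransmission windows are large. The next theorem, proved in Appendix IV, shows that it need not.

**Theorem 6.** *Let $K=2$ and $q=1/m$, where the integers $m,n\to\infty$ with $n/m\to g\in(0,1/30)$. Then*

$$\limsup\Theta_{win}\le\frac1{1+g}-\frac{g^2}{3}+10g^3\;<\;\frac1{1+g}\le\liminf\Theta_{prob}. \tag{10}$$

The many phase-2 nodes do generate an approximately Poisson stream of attempts. However, the mean number of phase-1 nodes stays bounded, and their counters govern the idle periods. Theorem 6 concerns saturation throughput only. We do not prove that these networks are delay-stable for all $\hat\lambda<\Theta$.

## V. CONCLUSIONS

Mean backoff times do not determine the stable region of buffered Aloha. Over nondecreasing window sequences, exchanging a contention window for a retransmission probability with the same mean can move the maximum stable throughput from nearly one to nearly zero, in either direction. For general backoff distributions, finitely many further moments do not help. Any theorem that transfers stability between the two models must therefore restrict the window sequence by more than monotonicity.

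For *K*-Exponential Backoff, the models have different stability thresholds with two nodes and $K=1$. With $K=2$, their saturation throughputs can remain apart in arbitrarily large networks. The largest possible gap within this family is not determined here.

## APPENDIX I. PROOFS OF LEMMAS 3 AND 4

Lemma 3 is an instance of the familiar principle that clumping lowers the rate at which a rare event first occurs [15]. Lemma 4 uses an exponential change of measure.

*Proof of Lemma 3:* Decomposing according to the last renewal, with $u_0=1$, gives

$$\sum_{i=0}^{w-1}u_{t-i}\Pr\{Y>i\}=1,\qquad t\ge w-1.$$

The weights $\Pr\{Y>i\}$ are positive and sum to $1/s$. If $u_1,\dots,u_w\le s$, the case $t=w$ forces all of them to equal $s$. The case $t=w-1$ then fails, because $u_0>s$. So $u_d>s$ for some $1\le d\le w$. A stationary process misses both of two slots at distance $d$ with probability $1-2s+su_d=(1-s)r$, where $r>1-s$.

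Run $k$ independent stationary processes, and put $h=(1-s)^k$. The event that slot $t+1$ is uncovered and slot $t+1-d$ is covered has probability $h(1-r^k)$.

The age chain of one process is finite, irreducible and aperiodic. For some $L=O(k)$, its transition probabilities over $L$ or more steps are at most $1+h/(2k)$ times the stationary probabilities. For the $k$ processes together, the corresponding factor is at most $1+h$.

Let $a_t$ be the stationary probability that slots $1,\dots,t$ are covered, with $a_t=1$ for $t\le0$. Keeping only the requirements on slots $1,\dots,t-d-L$, $t+1-d$ and $t+1$, we obtain

$$a_t-a_{t+1}\le a_{t-d-L}\,(1+h)\,h\,(1-r^k),\qquad t\ge d. \tag{11}$$

For $t<d$, the same bound holds without the factor $1-r^k$.

Let $\theta=(1+h)(1-2h)^{-(d+L)}=1+O(kh)$, and take $k$ large enough that $\theta\le2$. Induction on $t$ gives $a_{t+1}\ge(1-2h)a_t$ for all $t$. Substituting this into (11) yields

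$$a_{t+1}\ge\beta a_t\quad(t\ge d),\qquad \beta=1-\theta h(1-r^k).$$

Since $kh=o(r^k)$, we have $\beta>1-h$ for large $k$.

It remains to pass to the initial ages $\mathbf 0$. After a covered slot, the age vector $\mathbf e$ has a zero coordinate. Every such vector can be reached from $\mathbf 0$ through $w$ covered slots: process $v$ renews in slots $1,\dots,w-e_v$ and is then silent. Hence

$$c_t(\mathbf 0)\ge c_{t+w}(\mathbf 0)\ge c'a_{t+1}$$

for some $c'>0$ independent of $t$. This proves (5). □

*Proof of Lemma 4:* Let $u=e^{-a}$, $x_0=u/(1-u)$ and $\varphi(x)=(1-e^{-2x})/(2x)$. For $x>0$, the inequality $\tanh x<x$ is equivalent to $\varphi(x)<1/(1+x)$. Thus $\varphi(x_0)<1-u$, and we can fix $0<x<x_0$ such that

$$\delta_0=1-\varphi(x)/(1-u)>0.$$

Put $z=e^{2x/w}$. Define a law $\tilde F$ with mass $z^{-y}/((1-u)w)$ at $y=1,\dots,w$. These masses sum to at most $1-\delta_0$. Place the remaining mass beyond $w$, with constant hazard $1/w$. Every hazard of $\tilde F$ is at most $\delta=1/((1-u)\delta_0w)$, which tends to zero.

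Consider a pattern of $N$ renewals in $t$ slots that is possible under $U_w$ from some initial age. Its probability under $U_w$ is at most $w^{1-N}$. Under $\tilde F$ from age 0, its probability is at least $\delta_0z^{-t}((1-u)w)^{-N}$. Therefore

$$c_t(\mathbf e)\le (w/\delta_0)^k z^{kt}\;\tilde{\mathrm E}\Big[\prod_{\tau=1}^t(1-u)^{N_\tau}\mathbf 1\{N_\tau\ge1\}\Big], \tag{12}$$

where $N_\tau$ counts the renewals of all $k$ processes in slot $\tau$.

Given the past, let $y_1,\dots,y_k\le\delta$ be the hazards in slot $\tau$, and let $P=\prod_v(1-y_v)$. Since $-\ln(1-y_v)\le y_v/(1-\delta)$, the conditional mean of the $\tau$-th factor is

$$\prod_v(1-uy_v)-P\le P^{u(1-\delta)}-P\le\psi(u(1-\delta)),$$

where

$$\psi(b)=\max_{0\le P\le1}(P^b-P)=(1-b)\,b^{b/(1-b)}.$$

Thus (4) holds with $\alpha=z^k\psi(u(1-\delta))$. As $k\to\infty$,

$$\alpha\to e^{ax}\psi(u)=(1-u)e^{-a(x_0-x)}<1-u,$$

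whereas $1-(1-s)^k\to1-u$. □

## APPENDIX II. PROOF OF THEOREM 1

Write $\eta=\eta(F)$. Take $M\ge\max(3,1/\eta)$ so large that

$$\alpha_1:=\alpha+\frac{3kC}{M}<\gamma,\qquad \frac{M}{3k}>\frac{1}{\gamma\eta^{n}},\qquad \frac{3n}{M}\le\frac\varepsilon4. \tag{13}$$

The positive constants $\kappa_1,\kappa_2,\kappa_3$ below do not depend on $j$ or $\lambda$. We make node 1 inexhaustible and verify the hypothesis of Lemma 2. A state is called

- *open* if no busy node is in a low phase;
- *ready* if node 1 is in phase 0 and all other nodes are busy and not low;
- *captured* if one node is busy and low and all others are in the top phase.

Let $\mathcal A$ be the set of captured states with node 1 in phase 0.

From an open state, a *handover* to node 1 consists of two slots without arrivals. In the first, all busy nodes transmit. In the second, only node 1 transmits. Given that there are no arrivals, each prescribed action has probability at least $1/M$, because the nodes required to be silent have age 0. A handover therefore has conditional probability at least $M^{-2n}$.

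*1) Light traffic.* Suppose that $\hat\lambda(j+2)\le M^{-2n}/4$. With probability at least $3/4$ there is no arrival in $j+2$ slots. In that case, either a success occurs in the first $j$ slots, or the state after them is open and a handover can follow. The expected number of successes is at least $3M^{-2n}/4$, so Lemma 2 applies.

From now on we may assume $\kappa_1/j\le\lambda\le1/2$.

*2) From a ready state to $\mathcal A$.* Give each competitor the schedule of transmissions it would follow if all of them collided. These schedules are independent. They are the true transmissions as long as node 1 stays low, and node 1 stays low until they cover $j$ consecutive slots.

Extend the middle-phase part of each schedule to an infinite $F$-renewal process. For a node already in the top phase, use an arbitrary independent $F$-process. Given these $k$ processes, the top-phase parts are independent delayed $D$-renewal processes.

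Fix an interval of $j$ slots and a subset $I$ of $i$ of them. The complement of $I$ consists of at most $i+1$ runs. By (4) and the Markov property, the $F$-processes cover it with probability at most $C^{i+1}\alpha^{j-i}$.

To cover $I$ by the top-phase parts, assign each of its slots to one of the $k$ nodes. By (2), a node hits $r\ge1$ prescribed slots with probability at most $(3/M)^{r-1}$. So $I$ is covered with conditional probability at most

$$k^i(3/M)^{i-k}. \tag{14}$$

Summing over $I$, the schedules cover the interval with probability at most $C(M/3)^k\alpha_1^j$.

Each schedule reaches the top phase in mean time at most $K/\eta$. By Markov's inequality, all do so within $T_1=\lceil4kK/\eta\rceil$ slots with probability at least $3/4$. The probability that some $j$ consecutive slots among the first $T_1+j$ are covered is $O((\alpha_1/\gamma)^j)$. If this does not happen, node 1 stays low and succeeds in one of the last $j$ slots.

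For large $j$, the chain therefore reaches $\mathcal A$ within $T_1+j$ slots with probability at least $1/2$.

*3) Duration of capture.* Let

$$T=\Big\lfloor\tfrac12(3/M)^k\big(M/(3k)\big)^j\Big\rfloor.$$

Apply (14) with $i=j$ and take a union bound. Started in $\mathcal A$, the chain remains captured for $T$ slots with probability at least $1/2$.

*4) Time outside captured states.* From an open state, perform a handover. If some nodes are empty, let each receive a packet in the next slot. They then collide with node 1 for $j$ slots, after which the state is open and no node is empty. A second handover gives a ready state. By step 2, $\mathcal A$ is reached from any open state within $T_1+2j+4$ slots with probability at least $\kappa_2\lambda^n$.

A state that is neither open nor captured has a busy low node and another node outside the top phase. Let every empty node receive a packet, and let all nodes outside the top phase transmit. Continue these transmissions until the state is open or captured. Each such slot is a collision, so this takes at most $j$ slots. Its probability is at least $\lambda^n\eta^{nj}$.

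The chain leaves the captured states only when the low node empties or enters phase $j$. In both cases the new state is open.

Let $N$ count the slots begun in uncaptured states before the first visit to $\mathcal A$, or in the whole future if there is no visit. The last three paragraphs show that, from any state,

$$\Pr\{N<T_1+3j+5\}\ge\kappa_2\lambda^{2n}\eta^{nj}.$$

Restarting after every $T_1+3j+5$ counted slots gives

$$\mathrm E[N]\le B:=\kappa_3\,j^{2n}(\gamma\eta^n)^{-j}.$$

By (13), $B=o(T)$ as $j\to\infty$.

Let $X$ be the supremum, over initial states, of the expected number of uncaptured slots among the first $T$. Step 3 and the strong Markov property give $X\le B+X/2$. Thus $X\le2B$.

*5) Drift.* A slot begun in a captured state is a success unless a top-phase node transmits. By (2), each node makes on average at most $1+3T/M$ top-phase transmissions in $T$ slots. For large $j$, the expected number of successes is therefore at least

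$$T-2B-n-3nT/M\ge(1-\varepsilon/2)T.$$

The required size of $j$ does not depend on $\lambda$. Lemma 2 completes the proof. □

## APPENDIX III. PROOF OF THEOREM 2

We work in the recurrent class of the saturated chain. At most one node is low, because a node enters the low phases only through a success, which cannot occur while another node is low.

*1) Return to small phases.* Let $\mathcal L$ be the set of states in which all phases are at most $n(j+1)$. For $v=1,\dots,n$ in turn, let all nodes transmit for $j$ slots and then let $v$ transmit alone. This leads from any state to $\mathcal L$ in $n(j+1)$ slots. Each prescribed action has probability at least $1/M$. The mean hitting time of $\mathcal L$ is therefore at most

$$R=n(j+1)M^{n^2(j+1)}.$$

*2) Chance of a success.* Call a state *safe* if all phases are below $K-j-2$. From a safe state, no node reaches the top phase within $j+2$ slots. We claim that any given node $v$ succeeds within these slots with probability at least $\kappa\beta^j$, where $\kappa=cM^{-3n}$.

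If some node is low, let all nodes transmit in the first slot. Then let its $k$ competitors, now at age 0, cover every slot until it enters phase $j$. By (5), this has probability at least $M^{-n}c\beta^j$, and it takes at most $j$ slots in all. The state is then open. A handover to $v$, as in Appendix II, proves the claim.

*3) Escape from small phases.* Start in $\mathcal L$, and suppose the first unsafe state occurs within $jR$ slots. Some node is then in phase $K-j-2$. Phases increase by at most one per slot. For large $j$, that node has therefore had no success in the preceding $\lceil K/2\rceil$ slots, all of which began in safe states.

Take a union bound over the node and the start of this stretch, and apply step 2 to successive blocks of $j+2$ slots. The probability of such an escape is at most

$$njR\,(1-\kappa\beta^j)^{\lfloor K/(2j+4)\rfloor}. \tag{15}$$

Here $\ln(njR)=O(j)$, while $\beta^jK\ge(\beta/\gamma)^j$. Hence (15) tends to zero.

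*4) Throughput.* By steps 1 and 3, the expected fraction of unsafe states among the first $jR$ slots is at most $1/j+o(1)$ from any initial state. The stationary probability of the unsafe states thus tends to zero. In a safe state, the nodes transmit independently, each with probability at least $\eta(F)$. The probability that at most one transmits is then at most $\Pr\{\mathrm{Bin}(n,\eta(F))\le1\}$. This proves (8). □

## APPENDIX IV. PROOF OF THEOREM 6

Consider the stationary saturated chain, and let $N_i$ be the number of nodes in phase $i$. Then $N_0\le1$ and $\Theta=\Pr\{N_0=1\}$. The mean number of phase-$i$ transmissions per slot is $b_i=\mathrm E[N_i]/m^i$.

Each successful retransmission starts a stay in phase 0. That stay ends in a collision with at least one retransmission and is followed by exactly one phase-1 sojourn. Successful retransmissions therefore have rate $b_1$, and $2b_1\le b_1+b_2$. In both models,

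$$b_1\le b_2\le n/m^2,\qquad \mathrm E[N_1]\le n/m. \tag{16}$$

### A. Probability-Based Model

By (16), $\Pr\{N_1>\sqrt m\}\to0$.

The state $N_0=N_1=0$ is left with probability $(g+o(1))/m$. It is entered only through a collision in which all phase-1 nodes transmit and no node is in phase 0. From any other state this has probability $O(m^{-2})$. The stationary probability of this state is thus $O(1/m)$.

When $N_0=0$ and $1\le N_1\le\sqrt m$, a retransmission succeeds with probability at least

$$\Big(\frac1m+\frac{n-1}{m^2}\Big)\Big(1-\frac1{\sqrt m}-\frac n{m^2}\Big)=\frac{1+g-o(1)}m.$$

Hence $(1-\Theta_{prob})(1+g)\le mb_1+o(1)\le g+o(1)$. This is the lower bound in (10).

### B. Window-Based Model

*1) Total phase-2 hazard.* Let $H$ be the sum of the hazards of the phase-2 nodes. We first show that

$$\mathrm E|mH-g|\to0. \tag{17}$$

By (16), $\mathrm E[mH]=mb_2\le g+o(1)$. It therefore suffices to show that $\Pr\{mH<g-\delta\}\to0$ for every $\delta>0$.

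Write $W=2m^2-1$ and fix an integer $L$. Concatenate the phase-2 sojourns of each node. Given the state at time 0, this yields $n$ independent delayed $U_W$-renewal processes. Let $e_v$ be the age of the $v$-th process after $LW$ of its own slots.

Let $\Delta_v$ count the slots among the first $LW$ that node $v$ spends outside phase 2. By symmetry and (16), $\mathrm E[\Delta_v]=O(m)$. The expected number of nodes with $\Delta_v>m^{3/2}$ is thus $o(n)$. If $\Delta_v\le m^{3/2}<e_v$, then at time $LW$ node $v$ is in phase 2, with hazard $1/(W-e_v+\Delta_v)$.

Let $f$ be continuous with compact support in $(0,1)$ and $0\le f(x)\le1/(1-x)$. At time $LW$,

$$\frac{WH}{n}\ge\frac1n\sum_v f(e_v/W)-o(1)\quad\text{in probability}.$$

Given the initial state, the summands are bounded and independent, so their average is close to its conditional mean. As $m\to\infty$, the rescaled sojourn times converge to the uniform law on $[0,1]$. By the renewal theorem for that law, the conditional means approach $\int_0^1 2(1-x)f(x)\,dx$ as $m\to\infty$ and then $L\to\infty$. This is uniform in the initial ages, since each first renewal occurs by time $W$.

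The integral can be made arbitrarily close to 2, and $mn/W\to g/2$. By stationarity, (17) follows.

*2) Replacement by independent marks.* Sample the phase-1 sojourn times in advance, and use them in order. Given these and the past, couple the number of phase-2 transmissions in each slot with a Bernoulli *mark* of parameter $g/m$. This can be done with mean absolute difference at most

$$|H-g/m|+2H\min(1,H).$$

By (17), the expectation of this bound is $o(1/m)$. Each mark is independent of the past and of the phase-1 sojourn times. Over any $O(m)$ slots, the expected total discrepancy between marks and phase-2 transmissions is $o(1)$.

*3) Few nodes are outside phase 2.* Let $Z=2N_1+N_0$ and $V=(N_0+N_1-1)^+=\lfloor(Z-1)^+/2\rfloor$. Consider a slot with $x$ phase-1 and $x'$ phase-2 transmissions, where $x+x'\ge1$.

- If $N_0=1$, then $Z$ changes by $1-2x$.
- If $N_0=0$ and the slot is a success, $Z$ changes by $x'-x$.
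- If $N_0=0$ and the slot is a collision, $Z$ changes by $-2x$.

In each case the change is at most $x'-x$.

In a block of $2m$ slots, every node initially in phase 1 transmits. If the block contains $A$ phase-2 transmissions, the final values satisfy $Z'\le N_0+N_1+A$, and hence $V'\le\lfloor(V+A)/2\rfloor$.

By step 2, we may replace $A$ by the number $A^*\sim\mathrm{Bin}(2m,g/m)$ of marks, at a cost of $o(1)$ in expectation. The variable $A^*$ is independent of $V$, and

$$\lfloor(V+A^*)/2\rfloor\le V/2+A^*V/2+A^*(A^*-1)/2.$$

Stationarity now gives $\mathrm E[V]\le4g^2/(1-2g)+o(1)\le5g^2+o(1)$. Call a state *clean* if $N_0=1$ and $N_1=0$. Then

$$\Pr\{\text{clean}\}\ge\Theta_{win}-5g^2-o(1). \tag{18}$$

*4) Slots without a phase-0 node.* Suppose slot $-t$, with $1\le t\le4m$, begins in a clean state and carries a mark. Let $Y,Y'\sim U_{2m-1}$ be the next two phase-1 sojourn times. Consider two patterns in the slots strictly between $-t$ and $0$.

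- There is no mark, and $Y\ge t$. The displaced node has not yet retransmitted.
- There is exactly one mark, it precedes slot $-t+Y$, and $Y<t\le Y+Y'$. A second node takes the channel, is displaced by the first, and has not yet retransmitted.

If marks and phase-2 transmissions agree on these $4m$ slots, either pattern implies that slot 0 begins with $N_0=0$. It also implies that $-t$ was the last slot to begin in a clean state, so the events for different $t$ are disjoint.

In any case, the number of these events that occur is at most the number of marks, which has a bounded second moment. Disagreement, which has probability $o(1)$, therefore contributes only $o(1)$ to their total probability.

Summed over $t$, the conditional probability of the first pattern is at least

$$\mathrm E[Y]-\frac{g}{2m}\mathrm E[Y(Y-1)]\ge m\Big(1-\frac{2g}3\Big).$$

For the second pattern, the sum is at least

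$$\frac gm\,\mathrm E[Y-1]\,\mathrm E[Y']\,(1-4g)=(m-1)g(1-4g).$$

Multiply by the probability $\Pr\{\text{clean}\}\,g/m$ of a marked clean slot, and use (18). With $y=g+g^2/3-4g^3$, we obtain

$$1-\Theta_{win}\ge(\Theta_{win}-5g^2)\,y-o(1).$$

Thus $\limsup\Theta_{win}\le(1+5g^2y)/(1+y)$. Finally, for $g<1/30$,

$$\frac1{1+g}-\frac{1+5g^2y}{1+y}=\frac{g^2\,[\,1/3-4g-5y(1+g)\,]}{(1+g)(1+y)}\ge g^2\Big(\frac13-9.3g\Big)(1-2.1g)\ge\frac{g^2}3-10g^3.$$

This is the upper bound in (10). □
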